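\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vol}{\mathrm{Vol}}
\allowdisplaybreaks

\title{Rao--Blackwell for Quantiles: Equivariant Conformal Sets Shrink at High Confidence under Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a pretrained predictor over a symmetry group cannot increase a convex risk. The radius of a conformal set, however, is a quantile, and quantiles can grow under averaging. We prove a Rao--Blackwell theorem for tail probabilities. Let $(T,U)$ be jointly log-concave, or more generally $(-1)$-concave, with $T$ non-constant. If $\E[U\mid T]$ leaves a closed convex set with probability $\beta\le 1/2$, then $U$ leaves it with probability at least $\beta-\beta^2$. Both the coefficient of $\beta^2$ and the exponent $-1$ are optimal. For jointly log-concave residuals we then show that group averaging strictly reduces the Euclidean radius at miscoverage $\alpha$, once $\alpha$ is small and the equivariance defect of the model exceeds a constant times $\alpha$ times the radius. This threshold is optimal up to the constant. Consequently, equivariant conformal prediction has strictly smaller expected volume than split conformal prediction at every sufficiently high confidence level and every calibration size giving bounded sets. No constant depends on the group or the prediction horizon.
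\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns any predictor into a set predictor with finite-sample coverage \cite{vovk,lei}. In motion planning these sets become regions that a robot must avoid \cite{lindemann}, so their size matters as much as their validity. The planner fixes one miscoverage level $\alpha$, usually a small one, and the size is then governed by one order statistic of the calibration scores \cite{dhillon}.

Symmetry is a natural way to reduce those scores. If the data law is invariant under a compact group, averaging a model over the group cannot increase a convex invariant risk \cite{chen}, and it strictly reduces the squared error of a non-equivariant model \cite{elesedy}. The query cost of such averaging is studied in \cite{tahmasebi}. Group invariance has also been used to obtain marginal and near-conditional coverage \cite{symmpi,shen}.

Bousias, Lindemann and Pappas \cite{ecp} combine group averaging with split CP in a method called eCP. They prove that the scores decrease in increasing convex order, and hence in conditional value-at-risk. Their goal is a smaller expected volume at the same $\alpha$, and they report that the benefit is largest at high confidence. The volume comparison they derive, though, is averaged over all confidence levels above $1-\alpha$. They point out that individual quantiles cannot be ordered without further assumptions. This leaves open when eCP helps at the level actually used, and why high confidence should be the favorable regime.

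Classical comparisons of tail probabilities rely on central symmetry. Anderson's inequality \cite{anderson} concerns symmetric unimodal noise with an independent perturbation, and Proschan's theorem \cite{proschan} concerns averages of independent symmetric variables. The convexity theorems for floating bodies \cite{meyer,bobkov10} (see the survey \cite{nagy}) allow dependence, but concern half-spaces and symmetric laws. Prediction errors can be biased, skewed and dependent across an orbit, and conformal sets are balls in high dimension. In this generality the best earlier bound we know comes from applying Gr\"unbaum's inequality \cite{grunbaum,lv} conditionally. It says that, for log-concave errors, averaging multiplies miscoverage by at most $e$. That would allow a $95\%$ set to become an $86.4\%$ set.

We replace the factor $e$ by $1+\alpha+O(\alpha^2)$, which is optimal, and we determine up to a constant when the remaining loss must turn into a strict gain. The proofs localize only the conditioning variable, which preserves conditional means. For this we adapt the method of Lov\'asz and Simonovits \cite{ls} in the extremal form of Fradelizi and Gu\'edon \cite{fg}. A construction of Ball \cite{ball,bobkov10} then converts the localized problem into a comparison of areas in a planar convex body.

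\noindent\textbf{Contributions}:
\begin{enumerate}
\item We prove a dimension-free Rao--Blackwell inequality for the probability of leaving an arbitrary closed convex set (Theorem~\ref{thm:rb}). It needs neither symmetry nor independence, and it allows tails as heavy as Cauchy.
\item We prove that group averaging strictly contracts every sufficiently high quantile of log-concave residuals, with a threshold of optimal order (Theorem~\ref{thm:strict}).
\item We deduce the fixed-level, finite-sample volume inequality sought in \cite{ecp}, for the unmodified eCP procedure and log-concave residuals at high confidence (Theorem~\ref{thm:vol}).
\end{enumerate}
The shape assumptions are used only to compare sizes. Coverage remains distribution-free.

\section{Preliminaries}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. For a real random variable $x$ we write $\sigma_x$ for its standard deviation and $p_x$ for its density.

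\subsection{Group Actions \& Equivariant Predictors}
A compact group $G$ with Haar probability measure $\mu_G$ acts measurably on the input space by $\phi_g$, and on the output space $\R^d$ by orthogonal maps $\psi_g$. For planar trajectories, $d$ is twice the horizon. The data law is invariant: $(\phi_gX,\psi_gY)\overset{d}{=}(X,Y)$ for every $g$. Given a fixed pretrained model $f$, its \emph{equivariantization} is
\[
f^G(x)=\int_G\psi_g f(\phi_{g^{-1}}x)\,d\mu_G(g),
\]
where we assume that the integral exists. It satisfies $f^G\circ\phi_g=\psi_g\circ f^G$.

\subsection{Conformal Prediction}
The score of $f$ and its upper quantile function are
\[
S_f=\|f(X)-Y\|,\quad q_f(\alpha)=\inf\{r:P(S_f>r)\le\alpha\}.
\]
The norm is Euclidean unless stated otherwise. Given $n$ i.i.d.\ calibration points, the split conformal set $C^f_{1-\alpha}(x)$ is the closed ball around $f(x)$ whose radius is the $\lceil(n+1)(1-\alpha)\rceil$-th smallest calibration score. It is bounded when $j:=\lfloor(n+1)\alpha\rfloor\ge1$. By the quantile transform, the radius then has the law of
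\begin{equation}\label{eq:beta}
q_f(\Theta),\qquad \Theta\sim\mathrm{Beta}(j,n+1-j).
\end{equation}
The eCP set is $C^{f^G}_{1-\alpha}$. Both sets have coverage at least $1-\alpha$.

\subsection{Convex Measures}
\begin{definition}
Let the support of a random vector have an affine hull of dimension $N$. The vector is \emph{log-concave}, or $0$-concave, if it has a density $e^{-V}$ on that hull. For $\kappa<0$ it is \emph{$\kappa$-concave} if it has a density $V^{-(N-1/\kappa)}$ with $V>0$. In both cases $V$ is convex, finite on an open convex set and $+\infty$ elsewhere. Constant vectors belong to every class.
\end{definition}

Gaussian laws and uniform laws on convex bodies are log-concave. Multivariate Student laws with at least one degree of freedom are $(-1)$-concave. The classes grow as $\kappa$ decreases, and each is closed under affine maps, conditioning on convex sets and weak limits. For a real $\kappa$-concave $x$ with $\kappa<0$, the function $t\mapsto P(x\ge t)^{\kappa}$ is convex. These facts are due to Borell \cite{borell74,borell75}. We also use the following standard results.
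\begin{enumerate}
\item[(F1)] A $(-1)$-concave density on $\R^N$ is bounded by a multiple of $(1+\|z\|)^{-N-1}$ \cite{bobkov07}. If $W:\R^2\times\R\to(0,\infty]$ is convex, so is $z\mapsto(\int W(z,w)^{-3}dw)^{-1/2}$ \cite{borell75,bl}.
\item[(F2)] Let $x$ be real, log-concave and non-constant, with distribution function $F$. Then $F$ and $1-F$ are log-concave, $P(x\ge\E x)\ge1/e$, and $c\min\{F,1-F\}\le\sigma_xp_x\le1$ \cite{lv,bobkov99}.
\item[(F3)] There is an absolute $c_0\in(0,1)$ such that every log-concave density $p$ on $\R^2$ with mean $z_0$ and identity covariance satisfies $p(z)\ge c_0$ for $\|z-z_0\|\le c_0$. Moreover, $p(z)\le Ce^{-c\|z-z_0\|}$ everywhere \cite{lv,kim}.
\item[(F4)] A log-concave vector $Z$ in any dimension satisfies $P(\|Z\|>t\,\E\|Z\|)\le2e^{-ct}$ \cite{borell74}. By the Paley--Zygmund inequality, $P(\|Z\|^2\ge\frac12\E\|Z\|^2)\ge c$.
\item[(F5)] For such $Z$, a polynomial $\Pi$ of degree at most two and $h>0$, we have $P(|\Pi(Z)|\le h)\le C(h/\|\Pi(Z)\|_{L^2})^{1/2}$ \cite{cw}.
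\end{enumerate}

\section{Quantiles under Symmetrization}

\begin{definition}[Residual pair]
Let $\xi\sim\mu_G$ be independent of $(X,Y)$. The \emph{averaged residual} and the \emph{random-frame residual} are
\[
A=f^G(X)-Y,\qquad U=\psi_\xi f(\phi_{\xi^{-1}}X)-Y.
\]
The \emph{equivariance defect} is $\Delta=\E\|f(X)-f^G(X)\|$.
\end{definition}

The defect can be estimated without labels. The next lemma is the usual description of orbit averaging as a conditional expectation \cite{chen,ecp}.

\begin{lemma}\label{lem:pair}
We have $\E[U\mid X,Y]=A$ and
\[
(A,U)\overset{d}{=}\big(\psi_\xi(f^G(X)-Y),\ \psi_\xi(f(X)-Y)\big).
\]
In particular $\|A\|=S_{f^G}$, $\|U\|\overset{d}{=}S_f$ and $\E\|U-A\|=\Delta$.
\end{lemma}

\begin{assumption}\label{as:weak}
There is a non-constant finite-dimensional statistic $T$ of $(X,Y)$ such that $A$ is a function of $T$ and $(T,U)$ is $(-1)$-concave.
\end{assumption}

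\begin{assumption}\label{as:lc}
The pair $(A,U)$ is log-concave and $A$ is non-constant.
\end{assumption}

Assumption~\ref{as:lc} implies Assumption~\ref{as:weak} with $T=A$. If $G$ acts trivially on outputs, Assumption~\ref{as:lc} asks that the residuals of $f$ and $f^G$ be jointly log-concave. The same reading applies whenever their joint law is unchanged by applying $\psi_g$ to both. Some assumption is necessary, by Example~\ref{ex:none}.

Our first theorem is a general inequality for conditional expectations.

\begin{theorem}[Rao--Blackwell for tail probabilities]\label{thm:rb}
Let $(T,U)$ be any $(-1)$-concave pair of random vectors, with $T$ non-constant and $U\in\R^d$. For every closed convex $K\subseteq\R^d$,
\[
P(U\notin K)\ge\beta(1-\beta),
\]
where $\beta=\min\{\tfrac12,\,P(\E[U\mid T]\notin K)\}$.
\end{theorem}

The conditional mean exists even if $U$ is not integrable (Appendix~I). It need not be linear in $T$, and its law need not be $(-1)$-concave.

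\begin{cor}\label{cor:quant}
Let the score be any $G$-invariant norm of the residual. Under Assumption~\ref{as:weak},
\[
q_{f^G}(\alpha)\le q_f(\alpha-\alpha^2)\qquad\text{for all }\alpha\in(0,\tfrac12).
\]
If Assumption~\ref{as:weak} holds only conditionally on a statistic $\Xi$ of $(X,Y)$, then for all $r\ge0$,
\[
P(S_{f^G}>r)\le P(S_f>r)+\E\big[P(S_{f^G}>r\mid\Xi)^2\big].
\]
\end{cor}

For instance, the $95\%$ radius of $f^G$ never exceeds the $95.25\%$ radius of $f$, whatever the horizon. For rotations of planar trajectories, the corollary covers the weighted maximum of the stepwise errors. Its second part allows multimodal residuals, with $\Xi$ indexing a scene or a maneuver.

\subsection{Strict quantile contraction at high confidence}

Averaging can really lose coverage of order $\alpha^2$. The next theorem shows that, for Euclidean balls and small $\alpha$, this happens only if the model is already equivariant to within order $\alpha$ of the radius.

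\begin{theorem}[Strict contraction]\label{thm:strict}
There is an absolute constant $c_*\in(0,\frac12)$ with the following property. Under Assumption~\ref{as:lc}, if
\begin{equation}\label{eq:threshold}
0<\alpha\le c_*\min\Big\{1,\ \frac{\Delta}{q_{f^G}(\alpha)}\Big\},
\end{equation}
then
\[
q_{f^G}(\alpha)\le q_f(\alpha+\alpha^5)<q_f(\alpha).
\]
\end{theorem}

By (F4), $\alpha\,q_{f^G}(\alpha)\to0$ as $\alpha\to0$. Thus, under Assumption~\ref{as:lc}, either $f(X)=f^G(X)$ almost surely, or averaging strictly reduces \emph{every} sufficiently high quantile. Example~\ref{ex:threshold} shows that the dependence on $\Delta$ in \eqref{eq:threshold} is optimal. The margin $\alpha^5$ is not optimized.

If $H$ is a closed subgroup of $G$, then $(f^H)^G=f^G$. The results therefore also compare a smaller group with a larger one, provided the assumptions hold with $f^H$ in place of $f$.

\section{Shrinkage of Conformal Sets at a Fixed Level}

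Define the relative defect $\delta=\Delta/\E S_f$. Jensen's inequality gives $\E S_{f^G}\le\E S_f$, so $\delta\le2$.

\begin{theorem}[Finite-sample shrinkage]\label{thm:vol}
There is an absolute constant $c_{**}>0$ with the following property. Suppose that Assumption~\ref{as:lc} holds, $\delta>0$, and
\[
0<\alpha\le \frac{c_{**}\,\delta}{\log^2(10/\delta)}.
\]
Then for every calibration size $n$ with $(n+1)\alpha\ge1$,
\[
\E\big[\Vol(C^{f^G}_{1-\alpha})\big]<\E\big[\Vol(C^{f}_{1-\alpha})\big].
\]
\end{theorem}

For smaller $n$ both sets equal $\R^d$.

\subsection{From population quantiles to calibrated volume}

We derive Theorem~\ref{thm:vol} from Theorem~\ref{thm:strict}. The random level $\Theta$ in \eqref{eq:beta} can fall outside the range \eqref{eq:threshold}, so the loss on that event must be compared with the gain elsewhere, uniformly in $d$. Both expected volumes are finite by (F4).

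Again by (F4), $q_{f^G}(v)\le C\log(1/v)\,\E S_f$ for $v\le\frac12$. Hence Theorem~\ref{thm:strict} applies at every level
\[
v\le\alpha_0:=c\,\delta/\log(10/\delta).
\]
Taking $c_{**}$ small, we may assume that $\alpha$ is below any given absolute constant and that
\begin{equation}\label{eq:small}
704\,\alpha\log(1/\alpha)\le\alpha_0.
\end{equation}

If $d\ge2$, put $Z=\|U\|^2$ and $\sigma=\sigma_Z$. If $d=1$, put $Z=|U|$ and $\sigma=\sigma_U\ge\sigma_Z$. Let $z(v)$ be the upper quantile function of $Z$. The ball of radius $q_f(v)$ has volume $\chi(z(v))$, where $\chi$ is a convex increasing power function. By (F5), or by (F2) when $d=1$, the variable $Z$ falls in any interval of length $h$ with probability at most $C\sqrt{h/\sigma}$. Therefore
\[
z(v)-z(v+v^5)\ge c\sigma v^{10}\qquad(v\le\alpha_0).
\]

Let $\Gamma(v)$ be the volume of the ball of radius $q_f(v)$ minus that of the ball of radius $q_{f^G}(v)$. Put $\gamma=\sigma\chi'(z(\alpha_0))>0$. Theorem~\ref{thm:strict} and the convexity of $\chi$ give $\Gamma(v)\ge0$ for $v\le\alpha_0$, and
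\[
\Gamma(v)\ge c\gamma v^{10}\qquad(v\le\alpha_0/2).
\]
For $v>\alpha_0$ we have $q_{f^G}(v)\le q_{f^G}(\alpha_0)\le q_f(\alpha_0)$. Convexity and Chebyshev's inequality then give
\begin{align*}
\Gamma(v)&\ge-\chi'(z(\alpha_0))\,\big(z(\alpha_0)-z(v)\big)\\
&\ge-\gamma\big(\alpha_0^{-1/2}+(1-v)^{-1/2}\big).
\end{align*}

Now $j-1\le n\alpha\le n\alpha_0/4$ and $n\ge1/(2\alpha)$. By Chernoff's bound and \eqref{eq:small},
\begin{align*}
P(\Theta>\alpha_0/2)&=P\big(\mathrm{Bin}(n,\alpha_0/2)\le j-1\big)\\
&\le e^{-n\alpha_0/16}\le\alpha^{22}.
\end{align*}
Also $\E\Theta=j/(n+1)\ge\alpha/2$ and $\E(1-\Theta)^{-1}=n/(n-j)\le2$. Jensen's inequality for the gain and Cauchy--Schwarz for the loss yield
\[
\frac{\E\Gamma(\Theta)}{\gamma}\ge c\big((\alpha/2)^{10}-\alpha^{22}\big)-\alpha^{21}-\sqrt2\,\alpha^{11}.
\]
This is positive when $\alpha$ is below an absolute constant. By \eqref{eq:beta}, $\E\Gamma(\Theta)$ is the difference of the expected volumes, which proves Theorem~\ref{thm:vol}.

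\section{Examples}

The following examples show in what sense the results are sharp. Any pair $(T,U)$ with real $U$ and finite conditional means arises from an eCP problem. Let $G=\R/\mathbb Z$ shift $\theta$ in the input $X=(T,\theta)$, where $\theta$ is uniform and independent of $T$, and let it act trivially on $Y=0$. Let $f(t,\cdot)$ be the quantile function of $U$ given $T=t$. Then $A=\E[U\mid T]$, and $T$ together with the random-frame residual has the prescribed law. So in the first four examples it suffices to specify $(T,U)$.

\begin{example}[An assumption is needed]\label{ex:none}
Fix $\alpha<\frac12$. Let $T\sim\mathrm{Bernoulli}(2\alpha)$ and $U=4TT'$, with $T'\sim\mathrm{Bernoulli}(1/4)$ independent of $T$. Then $A=T$, and $q_f(\alpha)=0$ while $q_{f^G}(\alpha)=1$.
\end{example}

\begin{example}[The coefficient of $\beta^2$ is optimal]\label{ex:triangle}
Let $(T,U)$ be uniform on the triangle with vertices $(0,1)$, $(1,0)$ and $(-x,-1-x)$, where $x\ge1$. Its area is $1+x$. The event $T>0$ has probability $\beta=1/(1+x)$, and $A=0$ on it. The part of the triangle with $U\ge0$ has area $(1+x)/(2+x)$. For $K=(-\infty,-\epsilon]$ and $\epsilon\downarrow0$ we get $P(A\notin K)\ge\beta$, while
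\[
P(U\notin K)\to\frac{\beta}{1+\beta}=\beta-\beta^2+O(\beta^3).
\]
After adding a large constant to $U$, the set $K$ may be taken to be a centered ball. Table~\ref{tab} compares this example with the bounds.
\end{example}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Coverage of a ball around $f$ & 90 & 95 & 99\\
\midrule
Gr\"unbaum's inequality & 72.817 & 86.409 & 97.282\\
Theorem~\ref{thm:rb} & 88.730 & 94.721 & 98.990\\
Example~\ref{ex:triangle} & 88.889 & 94.737 & 98.990\\
\bottomrule
\end{tabular}
\caption{Coverage (\%, rounded) of the ball of the same radius around $f^G$, for log-concave $(T,U)$. The first two rows are lower bounds. No lower bound can exceed the last row.}
\label{tab}
\end{table}

\begin{example}[The exponent $-1$ is optimal]
Let $\kappa<-1$ and $\nu=-1/\kappa\in(0,1)$. Let $P(T>t)=t^{-\nu}$ for $t\ge1$, and let $U$ be uniform on $[0,2T]$ given $T$. The joint density is proportional to $t^{-2-\nu}$ on a convex set, so the pair is $\kappa$-concave. Here $A=T$, and for all $r\ge2$,
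\[
P(U>r)=\frac{2^\nu}{1+\nu}\,P(A>r),\qquad \frac{2^\nu}{1+\nu}<1.
\]
Averaging thus loses a constant factor at arbitrarily high confidence. This is related to the superadditivity of value-at-risk for very heavy tails \cite{clw}.
\end{example}

\begin{example}[The threshold is optimal]\label{ex:threshold}
Let $T=A$ have density $2a$ on $[0,1]$. Let $U=A+B$, with $B$ independent of $A$ and uniform on $[-h,h]$, where $0<h\le\frac12$. Assumption~\ref{as:lc} holds. At $\alpha=2h-h^2$ we have $q_{f^G}(\alpha)=1-h$ and $\Delta=h/2$, so $\alpha\le4\Delta/q_{f^G}(\alpha)$. Yet
\[
P(|U|>1-h)=1-\E(1-h-B)^2=\alpha-h^2/3,
\]
so $q_f(\alpha)<q_{f^G}(\alpha)$. Hence Theorem~\ref{thm:strict} fails for arbitrarily small $\alpha$ if $c_*$ is replaced by $4$.
\end{example}

\begin{example}[The random frame matters]\label{ex:frame}
Let $G$ permute the coordinates of both inputs and outputs in $\R^d$. Let $Y=0$ and $f(x)=(x_1,0,\dots,0)$, and let $X$ have i.i.d.\ Gaussian coordinates with $P(X_1>0)=\alpha$. Then $f^G(x)=x/d$, and the two residuals are jointly Gaussian in the original frame. The residuals of $f$ and $f^G$ leave the invariant convex set $(-\infty,0]^d$ with probabilities $\alpha$ and $1-(1-\alpha)^d$, respectively. Log-concavity in the original frame therefore does not give the bound of Theorem~\ref{thm:rb}.
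\end{example}

\section{Future work \& Limitations}

Our assumptions concern the model and the data together, and we have not tested them on trajectory benchmarks. They can fail when the errors of a model have a preferred direction, as in Example~\ref{ex:frame}. Theorem~\ref{thm:rb} is numerically explicit, but $c_*$ and $c_{**}$ are not, so Theorems~\ref{thm:strict} and~\ref{thm:vol} do not certify strict improvement at a named level such as $95\%$. We do not know whether the logarithms in Theorem~\ref{thm:vol} are needed. Strict contraction is proved for log-concave residuals and uses the curvature of the Euclidean ball. Other uniformly convex scores and heavier tails remain to be treated.

\section*{APPENDIX I - Localizing the conditioning variable}

Let $(T,U)$ be $(-1)$-concave with $T$ non-constant. Choose affine coordinates $(t,w)$ on the $N$-dimensional hull of its support, where $t$ ranges over the hull of the support of $T$ and $w\in\R^{N'}$. Then $N'\le N-1$, and $U$ is an affine function of $(t,w)$. Let $p=V^{-N-1}$ be the density, and let $\Omega$ be the relative interior of the support of $T$.

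For \emph{every} $t\in\Omega$, normalizing $p(t,\cdot)$ defines a conditional law $Q_t$ of $U$, which is a point mass if $N'=0$. Denote its mean by $m(t)$. For fixed $t\in\Omega$, the density is continuous at $(t,w)$ unless $w$ lies on the boundary of a convex slice, a null set. By (F1), $(1+\|w\|)p(t,w)$ is bounded by an integrable function of $w$, uniformly in $t$. Dominated convergence shows that $m$ is finite and continuous on $\Omega$, and that $t\mapsto Q_t$ is weakly continuous. Since $N+1-N'\ge2$, each $Q_t$ is $(-\frac12)$-concave.

We always use this continuous version of the conditional law, which is unique. For a probability measure $\lambda$ on $\Omega$, write $\lambda Q$ for the joint law $\lambda(dt)Q_t(du)$.

\begin{lemma}[Localization]\label{lem:loc}
Let $(T,U)$ be $\kappa$-concave, with $\kappa\in\{-1,0\}$ and $T$ non-constant. Let $g(t)$ be bounded and upper semicontinuous, and let $h(t,u)$ be bounded and lower semicontinuous. Suppose that $\E g(T)>0$ and $\E h(T,U)<0$. Then there is a probability measure $\lambda$ with compact support in $\Omega$ such that $\lambda Q$ is $\kappa$-concave,
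\[
\int g\,d\lambda\ge0,\qquad\int h\,d(\lambda Q)<0,
\]
and one of the following holds.
\begin{enumerate}
\item[(a)] $\lambda$ is a point mass.
\item[(b)] $\lambda$ has a density on an oriented segment, positive in its interior. The integral of $g$ over every terminal subsegment is nonnegative. The integral of $h$ over $I\times\R^d$ is negative for every initial subsegment $I$ of positive length.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning $T$ on a large enough compact convex set $\Omega_0\subset\Omega$ preserves both strict inequalities. Let $\mathcal M$ be the set of probability measures $\lambda$ on $\Omega_0$ such that $\lambda Q$ is $\kappa$-concave and $\int g\,d\lambda\ge0$. The map $\lambda\mapsto\lambda Q$ is weakly continuous. Hence $\mathcal M$ is compact, and $\int h\,d(\lambda Q)$ attains a minimum $h_*<0$ on a compact subset of $\mathcal M$. Among the minimizers choose $\lambda$ maximizing
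\[
\Phi(\lambda)=\sum_{i\ge1}2^{-i}\Big(\int\varphi_i\,d\lambda\Big)^2,
\]
where $(\varphi_i)$ is dense in the unit ball of the continuous functions on $\Omega_0$. This functional is continuous and strictly convex. Put $\bar g=\int g\,d\lambda$.

No $\lambda$-null hyperplane can split $\lambda$ into two parts of positive mass that both have $g$-mean $\bar g$. Otherwise both normalized parts would lie in $\mathcal M$. Their $h$-means average to $h_*$, so both would be minimizers, and one would have larger $\Phi$ than $\lambda$.

The measure $\lambda$ is $\kappa$-concave, so it has a density on the hull of its support. Suppose this hull has dimension at least two. Rotate a half-space, whose boundary passes through a relative interior point of the support, by half a turn. The integral of $g-\bar g$ over it varies continuously and is replaced by its negative. It therefore vanishes at some position, giving a forbidden split.

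So $\lambda$ is a point mass or is supported on a segment. In the second case, the integral of $g-\bar g$ over a proper initial subsegment of positive length never vanishes. Orient the segment so that this integral is negative. Every normalized terminal part then lies in $\mathcal M$, and so has $h$-mean at least $h_*$. The complementary initial part has $h$-mean at most $h_*<0$.
\end{proof}

\section*{APPENDIX II - Estimates along a segment}

Let $p=V^{-3}$ be a $(-1)$-concave probability density on $\R^2$ that is positive near the origin. Following \cite{ball,bobkov10}, set
\[
J(z)=2\int_0^\infty r\,p(rz)\,dr=2\int_0^\infty\big(wV(z/w)\big)^{-3}dw.
\]
The perspective $wV(z/w)$ is jointly convex, so $J^{-1/2}$ is convex by (F1). It is also positively homogeneous of degree one. Hence $L=\{J\ge1\}$ is a closed convex set with the origin in its interior. Its radius in a unit direction $z$ is $\sqrt{J(z)}$. Polar coordinates give
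\begin{equation}\label{eq:cones}
|L\cap\Sigma|=\int_\Sigma p
\end{equation}
for every cone $\Sigma$ with apex $0$, where $|\cdot|$ is area. In particular $|L|=1$, so $L$ is bounded. If $\int y\,p(0,y)\,dy=0$, then the vertical chord of $L$ through the origin has endpoints $(0,\pm\rho)$, where
\begin{equation}\label{eq:rho}
\rho^2=2\int_0^\infty y\,p(0,y)\,dy.
\end{equation}

We start with an elementary planar fact, for which we claim no priority.

\begin{lemma}\label{lem:planar}
Let $(x,y)$ be $(-1)$-concave in $\R^2$, with $x$ non-constant. Suppose $z=P(x\le t)\in(0,1)$, and let $m(t)=\E[y\mid x=t]$. Then $P(y\ge m(t))\ge z(1-z)$.
\end{lemma}

\begin{proof}
If $y$ is an affine function of $x$, the probability is $z$, $1-z$ or $1$. Otherwise there is a planar density. Move $(t,m(t))$ to the origin and form $L$. An area-preserving rescaling of the axes makes $\rho=1$.

Let $(x_1,0)$ and $(-x_2,0)$ be the ends of the horizontal chord of $L$, with $x_1,x_2>0$. The upper half of $L$ contains the triangle spanned by these points and $(0,1)$. Let $e_1$ and $e_2$ be the areas of the rest of the upper half to the right and to the left of the vertical axis. By \eqref{eq:cones},
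\[
P(y\ge0)=\tfrac12(x_1+x_2)+e_1+e_2.
\]

Let $y=-1+\zeta x$ support $L$ at $(0,-1)$. Removing the piece of area $e_1$ from the right half of $L$ leaves a set of area $b_1=1-z-e_1>0$. By convexity this set lies in
\[
\{x\ge0,\ -1+\zeta x\le y\le1-x/x_1\}.
\]
Thus $2/b_1\ge1/x_1+\zeta$, trivially so if the right side is nonpositive. Likewise $b_2=z-e_2$ satisfies $2/b_2\ge1/x_2-\zeta$. Adding the two inequalities gives
\[
\frac{b_1b_2}{b_1+b_2}\le\frac{2}{1/x_1+1/x_2}\le\frac{x_1+x_2}{2}.
\]
Both partial derivatives of $b_1b_2/(b_1+b_2)$ lie in $[0,1]$. Increasing $b_i$ by $e_i$ therefore gives $z(1-z)\le\frac12(x_1+x_2)+e_1+e_2$.
\end{proof}

The next lemma shows that averaging can lose coverage only where the density at the threshold is still comparable to its maximum.

\begin{lemma}\label{lem:dich}
Let $(a,b)$ be log-concave in $\R^2$, with $\E[b\mid a]=0$ and $\tau=P(a>0)\in(0,\frac1{10}]$. Put $\epsilon=\sigma_b/\sigma_a$ and $\bar\epsilon=\min\{\epsilon,1\}$. At least one of the following holds:
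\begin{enumerate}
\item[(i)] $P(a+b>0)\ge\tau+c\,\bar\epsilon^{\,2}\tau^2$;
\item[(ii)] $P(a+b>0)\ge c\,\bar\epsilon$ and $\sigma_ap_a(0)\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\epsilon=0$, then (i) holds. Otherwise $(x,y)=(a/\sigma_a,b/\sigma_b)$ has a density $p$, identity covariance, and a mean of the form $(-D,0)$. By (F2), $D\ge1/e-\tau\ge\frac14$. By Chebyshev's inequality, $D^{-2}\ge\tau$. Form the body $L$, whose vertical chord has endpoints $(0,\pm\rho)$.

Let $z_\pm=(-D,\pm c_0/2)$, so that $\|z_\pm\|\le3D$. By (F3), $p(rz_\pm)\ge c_0$ for $1\le r\le1+c_0/(6D)$. Hence $J(z_\pm)\ge c_0^2/(3D)$, and $L$ contains the two points
\[
(-\Lambda,\pm H):=\frac{c_0}{\sqrt{3D}}\,z_\pm.
\]
Let $m_+$ and $m_-$ be the areas of $L$ inside the cones $\{x<0<x+\epsilon y\}$ and $\{x+\epsilon y<0<x\}$, respectively. By \eqref{eq:cones},
\[
P(a+b>0)=\tau+m_+-m_-\ge m_+.
\]

\emph{Case $\rho\le H/3$.} Put $\zeta=(H-\rho)/\Lambda\ge c/D$. By convexity,
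\begin{align*}
L&\supseteq\{-\Lambda\le x\le0,\ |y|\le\rho-\zeta x\},\\
L\cap\{x>0\}&\subseteq\{|y|\le\rho-\zeta x\}.
\end{align*}
The second inclusion gives
\[
\tau\le\frac{\rho^2}{\zeta},\qquad m_-\le\frac{\epsilon\rho^2}{2(1+\zeta\epsilon)}.
\]
If $\epsilon H\le\Lambda$, the line $x+\epsilon y=0$ meets the upper edge of the trapezoid in the first inclusion. Then $\zeta\epsilon<1$ and $m_+\ge\epsilon\rho^2/(2(1-\zeta\epsilon))$, so
\[
m_+-m_-\ge\zeta\epsilon^2\rho^2\ge\zeta^2\epsilon^2\tau\ge c\,\epsilon^2\tau^2.
\]
If $\epsilon H>\Lambda$, the triangle with vertices $0$, $(0,\rho)$ and $(-\Lambda,H)$ counts toward $m_+$. Since $\zeta\Lambda\ge2\rho$, we get $m_+\ge\rho\Lambda/2\ge\rho^2/\zeta$. Also $m_-\le\rho^2/(2\zeta)$, so $m_+-m_-\ge\tau/2$. In both subcases (i) holds.

\emph{Case $\rho>H/3$.} Then $\rho^2\ge c/D$, whereas \eqref{eq:rho} and (F3) give $\rho^2\le Ce^{-cD}$. Hence $D\le C$ and $\rho\ge c$. Also $\Lambda\ge c$, since $D\ge\frac14$. So $L$ contains a triangle with vertices $0$, $(0,c)$ and $(-c,0)$, which gives $m_+\ge c\,\bar\epsilon$. Finally, \eqref{eq:rho} and (F3) give $\rho^2\le2R\,p_x(0)+Ce^{-cR}$ for every $R>0$. Taking $R$ to be a large absolute constant yields $p_x(0)\ge c$. This is (ii).
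\end{proof}

In the Euclidean setting the perturbation may be tangent to the sphere, in which case a supporting half-space does not detect it. The gain then comes from curvature.

\begin{lemma}\label{lem:needle}
There is an absolute constant $M\ge32$ with the following property. Let $(s,B)$ be log-concave in $\R\times\R^d$ with $\E[B\mid s]=0$. Let $\mathbf n,\mathbf v$ be unit vectors such that $\|\mathbf n+s\mathbf v\|\le1$ almost surely on $\{s\le0\}$. Suppose that
\[
\tau:=P(s>0)>0,\qquad\eta:=\E\min\{\|B\|,1\}\ge M\tau.
\]
Then $U=\mathbf n+s\mathbf v+B$ satisfies $P(\|U\|>1)\ge\tau+\tau^5$.
\end{lemma}

\begin{proof}
The constants below do not depend on $M$, which is chosen last. Note that $\tau\le1/M$. The hypothesis on $\mathbf n,\mathbf v$ implies $\langle\mathbf n,\mathbf v\rangle>0$ and $s\ge-2$. By (F2), $\sigma_s\le2/(1-\tau)\le3$. Put
\[
a=\langle\mathbf n,\mathbf v\rangle s,\qquad b=\langle\mathbf n,B\rangle,\qquad u=a+b.
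\]
Let $w=s\mathbf v^\perp+B^\perp$ be the component of $U$ orthogonal to $\mathbf n$. Then
\begin{equation}\label{eq:norm}
\|U\|^2=(1+u)^2+\|w\|^2\ge1+2u+\|w\|^2.
\end{equation}
In particular $P(\|U\|>1)\ge\pi_0:=P(u>0)$. We may assume $\pi_0<2\tau$, since otherwise we are done. Lemma~\ref{lem:planar} applied to $(a,u)$ gives
\begin{equation}\label{eq:pi}
\pi_0\ge\tau-\tau^2\ge\tau/2.
\end{equation}
Apply Lemma~\ref{lem:dich} to $(a,b)$, with $\epsilon=\sigma_b/\sigma_a$.

\emph{Step 1: a large normal component.} Suppose $\epsilon\ge\eta/20$. Alternative (ii) would give $\pi_0\ge cM\tau\ge2\tau$. So (i) holds, and $\pi_0\ge\tau+cM^2\tau^4\ge\tau+\tau^5$. From now on $\epsilon<\eta/20$, and hence $\sigma_a\le\sigma_u\le4$.

\emph{Step 2: tangential variance.} Work in an orthonormal basis of $\mathbf n^\perp$. Let $\theta_i$ be the linear regression coefficient of $w_i$ on $u$, and let $R_i^2=\mathrm{Var}(w_i-\theta_iu)$. Since $\E[B\mid s]=0$,
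\[
R^2:=\sum_iR_i^2=\|\sigma_s\mathbf v^\perp-\sigma_a\theta\|^2+\E\|B^\perp-\theta b\|^2.
\]
If $\sigma_a\|\theta\|\ge4$, then $R\ge1\ge\eta$. Otherwise $\|\theta\|\sigma_b\le4\epsilon$ and $\sigma_b\le3\epsilon$, so
\[
R\ge(\E\|B\|^2)^{1/2}-\sigma_b-\|\theta\|\sigma_b\ge\eta-7\epsilon\ge\eta/2.
\]
When $R_i>0$, the pair $(u/\sigma_u,(w_i-\theta_iu)/R_i)$ has identity covariance, so its density is at most $C$ by (F3). Given $u=t$, its second coordinate thus has density at most $C/(\sigma_up_u(t))$, and hence variance at least $c(\sigma_up_u(t))^2$. Summing over $i$ gives
\begin{equation}\label{eq:condvar}
\E\big[\|w\|^2\mid u=t\big]\ge c\,\eta^2\big(\sigma_up_u(t)\big)^2.
\end{equation}

\emph{Step 3: the gain from curvature.} Put $p_*=\sigma_up_u(0)$. Let $t<0$ satisfy $P(u>t)<2\pi_0$. Then $P(u\le t)\ge\frac12$, and log-concavity of the distribution function gives $p_u(t)\ge p_u(0)/2$. So the right side of \eqref{eq:condvar} is at least $c_1\eta^2p_*^2$, for an absolute $c_1>0$. Define
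\[
I=\{t<0:\ P(u>t)<2\pi_0,\ |t|<c_1\eta^2p_*^2/4\}.
\]
Then $P(u\in I)\ge\min\{\pi_0,\ c_1\eta^2p_*^3/32\}$. For $t\in I$ the conditional law of $w$ given $u=t$ is log-concave. By (F4), $\|w\|^2>2|t|$ with conditional probability at least $c$. By \eqref{eq:norm} and \eqref{eq:pi},
\begin{equation}\label{eq:gain}
P(\|U\|>1)\ge\pi_0+c\min\{\tau,\ \eta^2p_*^3\}.
\end{equation}

\emph{Step 4: conclusion.} Under alternative (i) we have $\pi_0\ge\tau$, and $p_*\ge c\tau$ by (F2). The last term of \eqref{eq:gain} is then at least $c\min\{\tau,M^2\tau^5\}\ge\tau^5$.

Under alternative (ii), choose $t_1<0$ with $P(a>t_1)=16\tau\le\frac12$. As in Step 3, $p_a\ge p_a(0)/2$ on $[t_1,0]$, so $|t_1|\le30\tau/p_a(0)$. Lemma~\ref{lem:planar} gives $P(u>t_1)\ge8\tau\ge4\pi_0$. Since the tail of $u$ is log-concave,
\[
\log4\le\log\frac{P(u>t_1)}{\pi_0}\le\frac{|t_1|\,p_u(0)}{\pi_0}\le\frac{60\,p_u(0)}{p_a(0)}.
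\]
Thus $p_*\ge\sigma_ap_a(0)/60\ge c$. The last term of \eqref{eq:gain} is now at least $c\min\{\tau,M^2\tau^2\}\ge cM\tau^2\ge2\tau^2$. With \eqref{eq:pi}, this gives $P(\|U\|>1)\ge\tau+\tau^2$.
\end{proof}

\section*{APPENDIX III - Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Integrating over $\xi$ gives $\E[U\mid X,Y]=A$. By invariance, $(X',Y')=(\phi_{\xi^{-1}}X,\psi_{\xi^{-1}}Y)$ has the law of $(X,Y)$ and is independent of $\xi$. We have $U=\psi_\xi(f(X')-Y')$, and equivariance of $f^G$ gives $A=\psi_\xi(f^G(X')-Y')$. The remaining claims hold because $\psi_\xi$ preserves the norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rb}]
We may assume $\beta>0$ and $K\ne\emptyset$. It suffices to show that $P(U\notin K)\ge\beta'(1-\beta')$ for every $\beta'\in(0,\beta)$. Suppose this fails for some $\beta'$. Choose a compact set $E\subseteq\{t\in\Omega:m(t)\notin K\}$ with $P(T\in E)>\beta'$. Apply Lemma~\ref{lem:loc} with $\kappa=-1$ and
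\[
g(t)=\one\{t\in E\}-\beta',\quad h(t,u)=\one\{u\notin K\}-\beta'(1-\beta').
\]
The resulting measure satisfies $\lambda(E)\ge\beta'$. For each $t\in E$, separation provides a linear functional $\ell_t$ such that
\[
H_t=\{u:\ell_t(u)\ge\ell_t(m(t))\}
\]
is disjoint from $K$.

Suppose $\lambda$ is a point mass at $t$. Then $t\in E$. Under $Q_t$ the variable $y=\ell_t(U)$ is $(-\frac12)$-concave. If it is constant, $Q_t(H_t)=1$. Otherwise let $\bar F$ be its tail function, so that $\bar F(y)$ is uniform. Jensen's inequality gives
\[
\bar F(\E y)^{-1/2}\le\E\bar F(y)^{-1/2}=2.
\]
In both cases $Q_t(H_t)\ge\frac14$, contradicting $\int h\,d(\lambda Q)<0$.

Suppose instead that $\lambda$ is supported on a segment. Its distribution function identifies the segment with $[0,1]$, and identifies the part of $E$ on it with a closed set of length at least $\beta'$. There is therefore a point $t\in E$ at a position $z\in(0,1-\beta']$. Under $\lambda Q$, the arclength coordinate along the segment and $\ell_t(U)$ form a $(-1)$-concave planar pair. By continuity of $Q$, the conditional mean of its second coordinate at the point $t$ is $\ell_t(m(t))$.

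If $z\ge\frac12$, Lemma~\ref{lem:planar} shows that $U\in H_t$ with probability at least $z(1-z)\ge\beta'(1-\beta')$. This contradicts $\int h\,d(\lambda Q)<0$. If $z<\frac12$, condition on the initial subsegment of mass $2z$, whose median is $t$. Lemma~\ref{lem:planar} shows that $U\in H_t$ with conditional probability at least $\frac14$. The integral of $h$ over this subsegment is then nonnegative, contradicting Lemma~\ref{lem:loc}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quant}]
Lemma~\ref{lem:pair} holds for any $G$-invariant norm, and the tower property gives $\E[U\mid T]=A$. Apply Theorem~\ref{thm:rb} to the centered ball of radius $r=q_f(\alpha-\alpha^2)$. It gives $\beta(1-\beta)\le\alpha(1-\alpha)$ for $\beta=\min\{\frac12,P(S_{f^G}>r)\}$. Since $\alpha<\frac12$, it follows that $P(S_{f^G}>r)\le\alpha$.

For the second claim, fix $r$ and put $\beta_\Xi=P(\|A\|>r\mid\Xi)$. Conditioning on $\Xi$ preserves $\E[U\mid X,Y]=A$. Theorem~\ref{thm:rb} therefore gives $P(\|U\|>r\mid\Xi)\ge\beta_\Xi-\beta_\Xi^2$. This also holds when $\beta_\Xi>\frac12$, because the right side is at most $\frac14$. Take expectations.
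\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Both $A$ and $U$ are non-constant and log-concave. Their Euclidean norms therefore have no atoms and have interval supports, so both quantile functions are continuous and strictly decreasing. Rescale so that $q_{f^G}(\alpha)=1$. Then $P(\|A\|\ge1)=\alpha$, and it suffices to prove
\begin{equation}\label{eq:goal}
P(\|U\|>1)\ge\alpha+\alpha^5.
\end{equation}

Let $M$ be the constant of Lemma~\ref{lem:needle}. By (F4) and \eqref{eq:threshold}, a small enough $c_*$ ensures
\[
\E\min\{\|U-A\|,1\}\ge c\min\{\Delta,1\}>M\alpha.
\]
Choose $r'<1$ so close to $1$ that the left side exceeds $M\,P(\|A\|>r')$. Take $T=A$. By continuity, $m(t)=t$ for every $t\in\Omega$. Define
\begin{align*}
g(t)&=\int\min\{\|u-t\|,1\}\,Q_t(du)-M\,\one\{\|t\|>r'\},\\
h(t,u)&=\one\{\|u\|>1\}-(1+5\alpha^4)\one\{\|t\|\ge1\}+4\alpha^5.
\end{align*}
Then $g$ is upper semicontinuous with $\E g(A)>0$, and $h$ is lower semicontinuous. If \eqref{eq:goal} fails, then $\E h(A,U)<0$, and Lemma~\ref{lem:loc} with $\kappa=0$ provides a measure $\lambda$.

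Put $\tau=\lambda\{\|t\|\ge1\}$. Since $\int h\,d(\lambda Q)<0$, we have $\tau>0$. The function $g$ is negative wherever $\|t\|>r'$. Hence $\lambda$ is not a point mass, and by Lemma~\ref{lem:loc}(b) the terminal endpoint of its segment has norm at most $r'$. The segment thus crosses the unit sphere at exactly one point $\mathbf n$. Write its points as $t=\mathbf n+s\mathbf v$, with the unit vector $\mathbf v$ pointing out of the ball.

Under $\lambda Q$, the pair $(s,B)$ with $B=U-T$ is log-concave, $\E[B\mid s]=0$, and $s>0$ with probability $\tau$. The inequality $\int g\,d\lambda\ge0$ gives $\E\min\{\|B\|,1\}\ge M\tau$ under this law. Lemma~\ref{lem:needle} now yields
\[
\int h\,d(\lambda Q)\ge\tau^5-5\alpha^4\tau+4\alpha^5\ge0,
\]
where the last step is the inequality of arithmetic and geometric means. This contradiction proves \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}
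\bibitem{vovk} V. Vovk, A. Gammerman, and G. Shafer, \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{lei} J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman, ``Distribution-free predictive inference for regression,'' \emph{J. Amer. Statist. Assoc.}, vol. 113, 2018.
\bibitem{lindemann} L. Lindemann, M. Cleaveland, G. Shim, and G. J. Pappas, ``Safe planning in dynamic environments using conformal prediction,'' \emph{IEEE Robot. Autom. Lett.}, vol. 8, 2023.
\bibitem{dhillon} G. S. Dhillon, G. Deligiannidis, and T. Rainforth, ``On the expected size of conformal prediction sets,'' arXiv:2306.07254.
\bibitem{chen} S. Chen, E. Dobriban, and J. H. Lee, ``A group-theoretic framework for data augmentation,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{elesedy} B. Elesedy and S. Zaidi, ``Provably strict generalisation benefit for equivariant models,'' in \emph{Proc. ICML}, 2021.
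\bibitem{tahmasebi} B. Tahmasebi and M. Weber, ``Test-time symmetrization: Scaling laws for model-agnostic learning under structure,'' arXiv:2611.24032, 2026.
\bibitem{symmpi} E. Dobriban and M. Yu, ``SymmPI: Predictive inference for data with group symmetries,'' arXiv:2312.16160.
\bibitem{shen} Y. Shen and M. Yu, ``Conditional predictive inference for general structured data with group symmetries,'' arXiv:2605.17934, 2026.
\bibitem{ecp} N. Bousias, L. Lindemann, and G. Pappas, ``eCP: Equivariant conformal prediction with pre-trained models,'' arXiv:2602.03986, 2026.
\bibitem{anderson} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol. 6, 1955.
\bibitem{proschan} F. Proschan, ``Peakedness of distributions of convex combinations,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{meyer} M. Meyer and S. Reisner, ``A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces,'' \emph{Geom. Dedicata}, vol. 37, 1991.
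\bibitem{bobkov10} S. G. Bobkov, ``Convex bodies and norms associated to convex measures,'' \emph{Probab. Theory Relat. Fields}, vol. 147, 2010.
\bibitem{nagy} S. Nagy, C. Sch\"utt, and E. M. Werner, ``Halfspace depth and floating body,'' \emph{Statist. Surv.}, vol. 13, 2019.
\bibitem{grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol. 10, 1960.
\bibitem{lv} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, vol. 30, 2007.
\bibitem{ls} L. Lov\'asz and M. Simonovits, ``Random walks in a convex body and an improved volume algorithm,'' \emph{Random Struct. Algorithms}, vol. 4, 1993.
\bibitem{fg} M. Fradelizi and O. Gu\'edon, ``The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem,'' \emph{Discrete Comput. Geom.}, vol. 31, 2004.
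\bibitem{ball} K. Ball, ``Logarithmically concave functions and sections of convex sets in $\R^n$,'' \emph{Studia Math.}, vol. 88, 1988.
\bibitem{borell74} C. Borell, ``Convex measures on locally convex spaces,'' \emph{Ark. Mat.}, vol. 12, 1974.
\bibitem{borell75} C. Borell, ``Convex set functions in $d$-space,'' \emph{Period. Math. Hungar.}, vol. 6, 1975.
\bibitem{bobkov07} S. G. Bobkov, ``Large deviations and isoperimetry over convex probability measures with heavy tails,'' \emph{Electron. J. Probab.}, vol. 12, 2007.
\bibitem{bl} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol. 22, 1976.
\bibitem{bobkov99} S. G. Bobkov, ``Isoperimetric and analytic inequalities for log-concave probability measures,'' \emph{Ann. Probab.}, vol. 27, 1999.
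\bibitem{kim} A. K. H. Kim and R. J. Samworth, ``Global rates of convergence in log-concave density estimation,'' \emph{Ann. Statist.}, vol. 44, 2016.
\bibitem{cw} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \emph{Math. Res. Lett.}, vol. 8, 2001.
\bibitem{clw} Y. Chen, L. Lin, and R. Wang, ``Universal Value-at-Risk superadditivity,'' arXiv:2606.22884, 2026.
\end{thebibliography}

\end{document}
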